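# Adaptive Metropolis Samples and Rounds Every Convex Body in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a sampler that must learn its own preconditioner from a single trajectory, with no warm start and no annealing. The standard method for this task is the adaptive Metropolis (AM) algorithm, which proposes Gaussian steps shaped by the covariance of its past iterates. We prove that AM, without regularization and with a fixed inverse-polynomial scale, samples uniformly from every convex body and learns the body's covariance. The number of steps is polynomial in the dimension, the inverse accuracy, and the *logarithm* of the initial aspect ratio. The main obstacle is that convex bodies have corners, where the acceptance probability can be exponentially small. We show that, with high probability, the adaptive chain never enters one. The proof also gives a cold-start bound for the nonadaptive Gaussian walk, and a standard lifting extends the guarantee to arbitrary log-concave densities.

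## 1 Introduction

A random walk is efficient only when its steps match the shape of its target. This shape is usually unknown, so practical samplers estimate it as they run. The prototype is the AM algorithm of Haario et al. (2001), whose proposal covariance is proportional to the empirical covariance of the chain.

Its analysis faces a circularity: the estimate is accurate only if the chain mixes, and the chain mixes quickly only if the estimate is accurate. Existing theory adds a multiple of the identity to the estimate and proves asymptotic statements. Vihola (2011) asked whether the covariance can collapse without this floor. He ruled out collapse in dimension one for uniformly continuous log-densities, which leaves open both higher dimensions and targets with a boundary. Recent finite-time results treat two-stage schemes on smooth, strongly log-concave targets, with learning costs that depend polynomially on the conditioning (Hird et al., 2026).

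We ask whether AM is a polynomial-time algorithm for the classical problem of sampling a convex body. Here a second difficulty appears. At a vertex of a cube, an isotropic Gaussian proposal is accepted with probability at most $2^{-d}$, however small the step. Worst-case mixing bounds are therefore exponential. The usual remedy is to start close to equilibrium, but an adaptive chain need not preserve equilibrium.

**Contributions**

1. We prove that unregularized AM samples from every convex body, and estimates its covariance to relative error $\varepsilon$, in $\mathrm{poly}(d,\log R,1/\varepsilon)$ membership queries. Here $R$ is the initial aspect ratio.
2. We show that a Gaussian Metropolis walk started in the interior avoids all points of small acceptance probability, and that this property survives adaptation. No regularity of the boundary is needed.
3. We deduce a polynomial cold-start bound for the nonadaptive walk, with rejected steps counted, and a single-chain sampler for all log-concave densities.

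## 2 Problem Setting

Let $K\subset\mathbb R^d$ be a convex body given by a membership oracle. Let $\pi$ be the uniform distribution on $K$ and $\Sigma$ its covariance. We write $\mathbb B$ for the unit ball and $Z$ for a standard Gaussian vector.

**Task** Given $\varepsilon\in(0,1/2]$, we want a point whose law is within $\varepsilon$ of $\pi$ in total variation (TV). We also want a matrix $S$ with $(1-\varepsilon)\Sigma\preceq S\preceq(1+\varepsilon)\Sigma$. Finding $S$ is known as *rounding* the body.

### 2.1 Assumptions

We use only the usual guarantee that accompanies a membership oracle.

**Assumption 2.1 (Initial ellipsoid).** We are given $x_1\in\mathbb R^d$, $S_1\succ0$ and $L\ge1$ such that
$$x_1+S_1^{1/2}\mathbb B\subseteq K\subseteq x_1+e^{L}S_1^{1/2}\mathbb B .$$

The initial guess may thus be exponentially too small in some directions, and $x_1$ may be exponentially close to a vertex.

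## 3 Adaptive Metropolis

We analyze the recursion of Vihola (2011) with the original weights $1/n$ and no covariance floor.

> **Algorithm 1: AM**
>
> **Init:** scale $\theta>0$, $X_1=M_1=x_1$, matrix $S_1$.
>
> **For** $n=1,2,\dots$
>
> 1. Draw an independent standard Gaussian $Z_n$ and propose $X_n+\theta S_n^{1/2}Z_n$.
> 2. Let $X_{n+1}$ be the proposal if it lies in $K$, and $X_n$ otherwise.
> 3. With $v_{n+1}=X_{n+1}-M_n$, set
> $$M_{n+1}=M_n+\frac{v_{n+1}}{n+1},\qquad S_{n+1}=\frac{nS_n+v_{n+1}v_{n+1}^\top}{n+1}.$$

### 3.1 Theoretical Results

**Theorem 3.1 (Sampling and rounding).** *There is a universal constant $C_0$ with the following property. Let Assumption 2.1 hold, let $\theta\le(\varepsilon/(dL))^{C_0}$, and set $N=\lceil\theta^{-4}\rceil$. Then:*

1. $\mathrm{TV}(\mathrm{Law}(X_N),\pi)\le\varepsilon$.
2. *With probability at least $1-\varepsilon$, we have $(1-\varepsilon)\Sigma\preceq S_N\preceq(1+\varepsilon)\Sigma$.*
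3. *For every measurable $f:K\to[-1,1]$, we have $\mathbb E\big(\frac1N\sum_{n\le N}f(X_n)-\int f\,d\pi\big)^2\le\varepsilon$.*

Taking the largest permitted $\theta$ gives $N=\mathrm{poly}(d,L,1/\varepsilon)$.

**Proof sketch** First, we freeze the covariance and couple the walk with reflected Brownian motion. The coupling is accurate until the walk enters a corner. By convexity, a corner at one scale is a corner at every larger scale. This makes corners so rare that the Brownian motion, and hence the walk, misses them. Second, a Gaussian $\chi^2$ bound transfers this statement to AM over short windows, each of which restores the condition needed by the next. Third, a log-determinant bound keeps most iterates close to the running mean in the learned metric. If the covariance were too small in some direction, a chain that keeps moving would violate this bound.

### 3.2 Extensions

The first step of the proof is informative even without adaptation.

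**Corollary 3.2 (Cold start).** *Let $x_1+\mathbb B\subseteq K\subseteq x_1+R\mathbb B$ and $\theta\le(\varepsilon/(dR))^{C_0}$. The Metropolis walk with increments $\theta Z$, started at $x_1$, is within $\varepsilon$ of $\pi$ in TV after any $n\ge\theta^{-3}$ proposals.*

General log-concave densities reduce to convex bodies in a higher dimension.

**Corollary 3.3 (Log-concave targets).** *Let $U:\mathbb R^d\to[0,\infty]$ be convex and lower semicontinuous. Suppose that $U\le L$ on $x_1+S_1^{1/2}\mathbb B$ and that $\{U\le2L\}\subseteq x_1+e^LS_1^{1/2}\mathbb B$. For a suitable $k=O((d+L)^2/\varepsilon)$, run AM on*
$$K_U=\{(x,y)\in\mathbb R^{d}\times\mathbb R^k:\ |y|+U(x)/k\le1\}$$
*from $(x_1,0)$ with initial matrix $\mathrm{diag}(S_1,I/4)$. With the scale and horizon of Theorem 3.1, it takes $\mathrm{poly}(d,L,1/\varepsilon)$ steps, and the $x$-coordinate of its output is within $\varepsilon$ in TV of the density proportional to $e^{-U}$.*

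## 4 Related Work

**Asymptotic theory of adaptive MCMC** Haario et al. (2001) prove a law of large numbers for regularized AM on bounded domains. Saksman and Vihola (2010) extend it to a class of unbounded targets. Vihola (2011) removes the floor in dimension one, and in higher dimensions when a fixed proposal is mixed in. Laitinen and Vihola (2024) survey the general theory, which relies on ergodicity bounds that hold uniformly over the kernels. These results do not give polynomial running times.

**Learning a preconditioner** Hird et al. (2026) bound the cost of first estimating a preconditioner with a fixed chain and then using it. The fixed chain must mix before the estimate becomes available. In our setting the estimate is used at every step, and the dependence on the initial conditioning is polylogarithmic.

**Sampling convex bodies** The classical analysis of the ball walk needs a warm start to control rejected steps (Kannan et al., 1997). Hit-and-run mixes from any interior point, in time polynomial in the aspect ratio (Lovász and Vempala, 2006). Sampling-based rounding algorithms remove this dependence by passing through a sequence of auxiliary bodies or densities (Kannan et al., 1997; Jia et al., 2021). Their exponents are much better than ours. Our result shows that the plain covariance update, run on the target itself, already suffices for polynomial time.

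**Techniques** Bubeck et al. (2018) analyze a projected walk by coupling it with reflected Brownian motion and then passing from distance to TV. We follow that plan, but their walk has no rejections and cannot get stuck. Fishman et al. (2023) prove weak convergence of the Metropolis walk to reflected Brownian motion. The log-determinant bound is the elliptical potential argument of online learning (Abbasi-Yadkori et al., 2011). Our induction over windows is a dwell-time argument. Sukhija et al. (2024) combine such an argument with a log-determinant bound and a Gaussian $\chi^2$ comparison, the latter following Kakade et al. (2020), for single-trajectory control. There, stability of each fixed policy is assumed. Here the corresponding property is Lemma B.6.

## 5 Conclusion

A single unregularized AM chain samples and rounds every convex body in polynomial time. The constant $C_0$ is very large and we have not optimized it. The theorem concerns a finite horizon tied to $\theta$, and it does not cover the customary scale $2.38/\sqrt d$. Finding the largest admissible scale, and treating nonsmooth log-concave densities without lifting, are natural next questions.

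## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Borell, C. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.
- Bubeck, S., Eldan, R., and Lehec, J. Sampling from a log-concave distribution with projected Langevin Monte Carlo. *Discrete Comput. Geom.*, 2018.
- Fishman, N., Klarner, L., Mathieu, E., Hutchinson, M., and De Bortoli, V. Metropolis sampling for constrained diffusion models. *NeurIPS*, 2023.
- Haario, H., Saksman, E., and Tamminen, J. An adaptive Metropolis algorithm. *Bernoulli*, 2001.
- Hird, M., Maire, F., and Negrea, J. A non-asymptotic analysis for learning and applying a preconditioner in MCMC. arXiv:2602.10714, 2026.
- Hitczenko, P. Best constants in martingale version of Rosenthal's inequality. *Ann. Probab.*, 1990.
- Jia, H., Laddha, A., Lee, Y. T., and Vempala, S. Reducing isotropy and volume to KLS. *STOC*, 2021.
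- Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., and Sun, W. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.
- Kannan, R., Lovász, L., and Simonovits, M. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 1995.
- Kannan, R., Lovász, L., and Simonovits, M. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Struct. Algorithms*, 1997.
- Laitinen, P. and Vihola, M. An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903, 2024.
- Li, P. and Yau, S.-T. On the parabolic kernel of the Schrödinger operator. *Acta Math.*, 1986.
- Lovász, L. and Vempala, S. Hit-and-run from a corner. *SIAM J. Comput.*, 2006.
- Saksman, E. and Vihola, M. On the ergodicity of the adaptive Metropolis algorithm on unbounded domains. *Ann. Appl. Probab.*, 2010.
- Sukhija, B., Treven, L., Dörfler, F., Coros, S., and Krause, A. NeoRL: Efficient exploration for nonepisodic RL. *NeurIPS*, 2024.
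- Tanaka, H. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Math. J.*, 1979.
- Vihola, M. Can the adaptive Metropolis algorithm collapse without the covariance lower bound? *Electron. J. Probab.*, 2011.

# Appendices

## A Controlling the Learned Metric

### A.1 Conventions and cited results

We may assume that $K$ has smooth boundary. Indeed, take smooth convex bodies decreasing to $K$. With the same Gaussian draws, the first $N$ iterates eventually coincide with those for $K$. The uniform laws and their covariances converge as well. Replacing $(L,\varepsilon)$ by $(L+1,\varepsilon/2)$ only changes $C_0$.

For a small universal constant $c_0$, put
$$\delta=\frac{c_0\varepsilon^4}{d^6},\qquad \Lambda=\frac{1000\,dL\log(1/\theta)}{\delta},$$
$$\alpha=\theta^{1/10},\qquad \kappa=\Lambda^6,\qquad w=\lceil1/\theta\rceil,\qquad s=w^{2/5}.$$
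The letters $c,C$ denote positive universal constants. **We write $a\lesssim b$ for $a\le\Lambda^Cb$.** When a hypothesis contains $\lesssim$, the exponents in the conclusion may depend on its exponent. None of these exponents depends on $C_0$, which is chosen last. We may therefore assume that $\Lambda$ exceeds any given universal constant, and that $\Lambda^C\le\theta^{-c}$ for each of the finitely many pairs $(C,c)$ that occur.

We have $\mathbb P(|Z|>\Lambda)\le\theta^{100}$. For $q\ge\Lambda$, a moment bound $\|V\|_q\lesssim b$ implies $|V|\lesssim b$ outside an event of probability $e^{-\Lambda}\le\theta^{100}$.

We use five known facts.

**(F1)** If $\pi$ has mean zero and covariance $I$, then $\mathbb B\subseteq K\subseteq(d+1)\mathbb B$ (Kannan et al., 1995).

**(F2)** A convex body of width at least $h$ in every direction contains a ball of radius $h/(2d)$. This follows from John's ellipsoid theorem.

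**(F3)** A smooth set of standard Gaussian measure $p$ has Gaussian surface area at least $\frac12\min(p,1-p)$ (Borell, 1975).

**(F4)** For a real martingale $H$ with $H_0=0$, predictable quadratic variation $\langle H\rangle$, and $q\ge2$,
$$\big\|\max_t|H_t|\big\|_q\le Cq\Big(\big\|\langle H\rangle^{1/2}\big\|_q+\big\|\max_t|H_{t+1}-H_t|\big\|_q\Big)$$
(Hitczenko, 1990). For continuous martingales the last term is absent.

**(F5)** Reflected Brownian motion in $K$ solves $dY=d\beta+\nu(Y)\,d\mathcal L$ (Tanaka, 1979). Here $\beta$ is a Brownian motion, $\nu$ is the inward unit normal, and $\mathcal L$ is nondecreasing and grows only on $\partial K$. The transition density $k_t$ is the Neumann heat kernel. For $0<t<t'$ and $x,y,y'\in K$,
$$k_t(x,y)\le k_{t'}(x,y')\Big(\frac{t'}t\Big)^{d/2}\exp\Big(\frac{|y-y'|^2}{2(t'-t)}\Big).$$
This is the Harnack inequality of Li and Yau (1986) for convex boundaries.

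### A.2 Three properties of the update

Let $\mathcal F_n=\sigma(Z_1,\dots,Z_{n-1})$, and define
$$V_n=nS_n,\qquad |x|_n=|S_n^{-1/2}x|,\qquad \xi_n=|X_n-M_n|_n,$$
$$\ell^{(n)}_\sigma(x)=\mathbb P_Z\big(x+\sigma\theta S_n^{1/2}Z\in K\big),\qquad a_n=\ell_1^{(n)}(X_n).$$
Thus $a_n$ is the acceptance probability. The *step coordinates* at time $n$ are those in which $\theta^2S_n=I$.

**Lemma A.1 (Log-determinant bound).** *For $n\ge2$, let $\zeta_n=v_n^\top V_n^{-1}v_n$. Then*
$$\xi_n^2/n\le\zeta_n\le4\xi_n^2/n,\qquad(1-\zeta_n)V_n\preceq V_{n-1}\preceq V_n,\qquad\sum_{n\le N}\xi_n^2/n\le\Lambda .$$

*Proof.* Since $X_n-M_n=\frac{n-1}nv_n$, we have $\zeta_n=n\xi_n^2/(n-1)^2$. The identity $V_{n-1}=V_n-v_nv_n^\top$ gives the matrix inequalities and $\det V_{n-1}=(1-\zeta_n)\det V_n$. Using $|v_n|_1\le2e^L$, we get
$$\sum_{n=2}^N\zeta_n\le\log\frac{\det V_N}{\det S_1}\le d\log(1+4Ne^{2L})\le\Lambda.\qquad\square$$

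**Lemma A.2 (Inner ball).** *In the norm $|\cdot|_n$, the body $K$ contains a ball of radius $1/(2d(d+2))$ whose center is within distance $1$ of $M_n$.*

*Proof.* Give weight $1/n$ to each of $X_2,\dots,X_n$ and to the uniform law on $x_1+S_1^{1/2}\mathbb B$. This distribution is supported on $K$. It has mean $M_n$ and covariance
$$Q=\frac1n\Big(\frac{S_1}{d+2}+\sum_{j=2}^n\frac{j-1}{j}v_jv_j^\top\Big),\qquad \frac{S_n}{d+2}\preceq Q\preceq S_n .$$
Choose coordinates with $M_n=0$ and $S_n=I$, and fix a unit vector $u$. Under this distribution, $\mathbb E\langle u,y\rangle^2\ge1/(d+2)$ and $\mathbb E(1+|y|^2)\le d+1$. Hence some $y\in K$ satisfies $|\langle u,y\rangle|\ge\sqrt{1+|y|^2}/(d+2)$.

Both $0$ and $y/\sqrt{1+|y|^2}$ lie in $K\cap\mathbb B$. This set therefore has width at least $1/(d+2)$ in every direction. Apply (F2). $\square$

Fix $n$ and condition on $\mathcal F_n$. The *frozen chain* continues from $X_n$ using $S_n$ at every step. The *guarded chain* follows AM until the first $j\ge n$ with $\xi_j>\kappa$, and uses $S_n$ from then on.

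**Lemma A.3 (Freezing).** *Let $\xi_n\le\kappa$ and let $m\ge1$ satisfy $m^3\lesssim\theta^{1/2}n^2$.*

1. *If $n\le j\le n+m$ and $\xi_n,\dots,\xi_j\le\kappa$, then $|\ell_\sigma^{(j)}-\ell_\sigma^{(n)}|\le\alpha$ everywhere, for all $\sigma>0$.*
2. *The laws of the next $m$ steps of the two chains are within $\alpha$ in TV. Moreover, $\mathbb P_{\rm guarded}(E)\le2\sqrt{\mathbb P_{\rm frozen}(E)}$ for every event $E$ determined by these steps.*

*Proof.* Put $\eta=8m\kappa^2/n$, so that $md\eta^2\le\theta^{2/5}$. For $j$ as in part 1, Lemma A.1 gives $(1-\eta)S_n\preceq S_j\preceq(1+\eta)S_n$.

Let $1+\lambda_i$ be the eigenvalues of $S_n^{-1}S_j$. The likelihood ratio of $\mathcal N(0,S_j)$ to $\mathcal N(0,S_n)$ has second moment $\prod_i(1-\lambda_i^2)^{-1/2}\le e^{d\eta^2}$ under the latter law. By successive conditioning, the likelihood ratio of the guarded proposal sequence to the frozen one has second moment at most $e^{md\eta^2}$. Both parts follow from Cauchy–Schwarz. $\square$

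## B The Walk with a Fixed Covariance

In this appendix we use step coordinates and write $\ell_\sigma(x)=\mathbb P(x+\sigma Z\in K)$. Let $W_t$ be the Metropolis walk with proposals $W_t+Z_t$, where $Z_t=\beta_{t+1}-\beta_t$. Let $Y$ be the reflected Brownian motion driven by $\beta$. Both start at $x\in K$. Define
$$p(x)=1-\ell_1(x),\qquad b(x)=\mathbb E[Z\mathbf 1_{x+Z\in K}],\qquad\mu(x)=\mathbb E[|Z|^2\mathbf 1_{x+Z\notin K}],$$
and let $\tau$ be the first $t$ with $\ell_1(W_t)<\alpha$.

### B.1 Coupling until the first corner

**Lemma B.1.**

1. *For $x\in K$, the function $\sigma\mapsto\ell_\sigma(x)$ is nonincreasing.*
2. *For $x,x'\in\mathbb R^d$ with $|x-x'|\le\sigma/(2\Lambda)$, we have $\ell_\sigma(x')\le2\ell_\sigma(x)+\theta^{100}$.*
3. *If $y+r\mathbb B\subseteq K$ with $r\ge0$, then*
$$\langle y-x,b(x)\rangle\ge\tfrac r2\min\{p(x),1-p(x)\}-\mu(x).$$
*In particular, $\mathbb E|W_1-y|^2\le|x-y|^2+2d$ for every $y\in K$.*

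*Proof.* Part 1 follows from convexity. For part 2, the ratio of the two Gaussian densities at $x'+\sigma z$ is at most $2$ when $|z|\le\Lambda$.

For part 3, let $\gamma$ be the standard Gaussian density. Apply the divergence theorem on $K-x$ to the field $(x+z-y)\gamma(z)$. With $\mathbf n$ the outward normal,
$$\mathbb E[(d-|Z|^2)\mathbf 1_{x+Z\in K}]+\langle y-x,b(x)\rangle=\int_{\partial(K-x)}\langle x+z-y,\mathbf n\rangle\,\gamma .$$
The first term equals $\mathbb E[(|Z|^2-d)\mathbf 1_{x+Z\notin K}]\le\mu(x)$. By convexity, the inner product in the integral is at least $r$. Now use (F3). Finally,
$$\mathbb E|W_1-y|^2-|x-y|^2=2\langle x-y,b(x)\rangle+d-\mu(x)\le d+\mu(x)\le2d.\qquad\square$$

**Lemma B.2.** *Let $\Lambda\le q\le4\Lambda$. Let $(D_t)_{t\le m}$ be a bounded adapted vector sequence with deterministic $D_0$, and let $\eta_t$ be martingale differences. Suppose that $c_t,f_t\ge0$ and*
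$$|D_{t+1}|^2+c_t\le|D_t|^2+f_t+2\langle D_t,\eta_t\rangle .$$
*Then*
$$\big\|\max|D_t|^2\big\|_q+\Big\|\sum c_t\Big\|_q\lesssim|D_0|^2+\Big\|\sum f_t\Big\|_q+J,$$
*where $J=\|\sum\mathbb E_t|\eta_t|^2\|_q+\|\max|\eta_t|^2\|_q$. The same holds in continuous time, without the last term of $J$.*

*Proof.* Let $P=\|\max|D_t|^2\|_q$. Sum the hypothesis, and apply (F4) and Cauchy–Schwarz. Each term on the left is then at most $|D_0|^2+\|\sum f_t\|_q+Cq\sqrt{PJ}$. Solve for $P$ and substitute back. $\square$

We say that $x$ *has room for $m$ steps* if $K$ contains a ball $z+r\mathbb B$ with $\sqrt m\lesssim r\le\sqrt m$ and $|x-z|\lesssim\sqrt m$.

**Lemma B.3 (Coupling).** *Let $\theta^{-1}\le m\le\theta^{-3}$, and let $x$ have room for $m$ steps. Outside an event of probability $\theta^{90}$:*

1. *$|W_t-x|\lesssim\sqrt t$ and $|Y_t-z|\lesssim r$ for all $t\le m$;*
2. *$\sum_{t<\tau\wedge m}p(W_t)\lesssim\sqrt m/\alpha$;*
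3. *$|W_t-Y_t|^2\lesssim\sqrt m/\alpha$ for all $t\le\tau\wedge m$.*

*Proof.* It suffices to prove the corresponding moment bounds and take a union bound over $t$. Let $R_t$ indicate a rejection at step $t$, and write $p_t=p(W_t)$. Unless specified, $q\in[\Lambda,4\Lambda]$ is arbitrary.

*The walk.* Put $\eta_t=Z_t(1-R_t)-b(W_t)$. If $y+r'\mathbb B\subseteq K$, Lemma B.1 gives
$$|W_{t+1}-y|^2+r'\min(p_t,1-p_t)\le|W_t-y|^2+2d+|Z_t|^2+2\langle W_t-y,\eta_t\rangle .$$
Lemma B.2 with $(y,r')=(x,0)$ yields $\||W_t-x|^2\|_q\lesssim t$. With $(y,r')=(z,r)$ it yields $\|\sum_{t<m}\min(p_t,1-p_t)\|_q\lesssim\sqrt m$. Before $\tau$ we have $p_t\le\min(p_t,1-p_t)/\alpha$, which proves part 2. Since $\mu\le\Lambda^2p+\theta^{40}$, and by (F4) applied to $\sum(R_t-p_t)$, we also get
$$\Big\|\sum_{t<\tau\wedge m}\big(\mu(W_t)+R_t\big)\Big\|_q\lesssim\sqrt m/\alpha.\tag{1}$$

*The diffusion.* On $\partial K$ we have $\langle y-Y,\nu(Y)\rangle\ge r'$. Itô's formula gives
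$$|Y_t-y|^2+2r'\mathcal L_t\le|x-y|^2+d\cdot t+2\int_0^t\langle Y_u-y,d\beta_u\rangle .$$
The same two choices of $(y,r')$ give $\|\sup_{u\le t}|Y_u-x|^2\|_q\lesssim t$ and $\|\mathcal L_m\|_q\lesssim\sqrt m$. This completes part 1.

The displacement bound holds from every starting point, and $m^{1/q}\le2$. Hence
$$\omega=\max_{t<m}\Big(|Z_t|+\sup_{t\le u\le t+1}|Y_u-Y_t|\Big)\quad\text{satisfies}\quad\|\omega\|_q\lesssim1 .$$

*The difference.* Put $D_t=W_t-Y_t$, $\Phi_t=\int_t^{t+1}\nu\,d\mathcal L$ and $l_t=\mathcal L_{t+1}-\mathcal L_t$. Then $D_{t+1}-D_t=-Z_tR_t-\Phi_t$ and $|\Phi_t|\le\min(l_t,\omega)$.

Since $Y_t\in K$, Lemma B.1 gives $\langle D_t,b(W_t)\rangle\le\mu(W_t)$. Since $W_t\in K$,
$$-\langle D_t,\Phi_t\rangle=\int_t^{t+1}\langle Y_u-W_t,\nu\rangle\,d\mathcal L+\int_t^{t+1}\langle Y_t-Y_u,\nu\rangle\,d\mathcal L\le\omega l_t .$$
The vector $\eta'_t=-Z_tR_t-b(W_t)$ is a martingale difference with $\mathbb E_t|\eta'_t|^2\le\mu(W_t)$. Expanding the square,
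$$|D_{t+1}|^2\le|D_t|^2+2\mu(W_t)+2\omega^2R_t+4\omega l_t+2\langle D_t,\eta'_t\rangle .$$
Apply Lemma B.2 with $q=\Lambda$ to the process stopped at $\tau\wedge m$. Together with (1) and Hölder's inequality, this proves part 3. $\square$

### B.2 Corners are rare

The next lemma gains a factor of order $\alpha$ at each of many scales.

**Lemma B.4.** *Let $z+r\mathbb B\subseteq K$, $A\ge1$, $\lambda=128\Lambda^4A$ and $0<s_0\le r\lambda^{-120}$. Define*
$$\Gamma=\{y\in K:\ |y-z|\le Ar,\ \ell_{s_0}(y)\le24\alpha\},\qquad F(\sigma)=\sup_{v}\mathbb P(v+\sigma Z\in\Gamma).$$
*Then $F(\sigma)\le\theta^{11}$ for all $\sigma\ge s_0\lambda^{120}$.*

*Proof.* We first show that, if $s_0\le h\le r/2$ and $\sigma'\ge64\Lambda^3Ah$, then for every $v$,
$$P:=\mathbb P(v+\sigma'Z\in\Gamma+h\mathbb B)\le49\alpha.\tag{2}$$

Let $T(y)=(1-h/r)y+(h/r)z$ and $\Gamma'=T(\Gamma+h\mathbb B)$. By convexity, $\Gamma'\subseteq K$. Every point of $\Gamma'$ is within $2Ah$ of a point of $\Gamma$. The Gaussian $G=T(v+\sigma'Z)$ has standard deviation $\sigma''\ge\sigma'/2$ in each coordinate, and $\mathbb P(G\in\Gamma')=P$.

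Put $h'=8\Lambda Ah$, so that $\sigma''\ge4\Lambda^2h'$. Let $G'$ be a jointly Gaussian copy of $G$ with correlation $\varrho\ge0$, where $(1-\varrho^2)\sigma''^2=h'^2$. The two are conditionally i.i.d. given a shared Gaussian component. Jensen's inequality therefore gives
$$P^2\le\mathbb P(G\in\Gamma',G'\in\Gamma')\le\mathbb P(G\in\Gamma',G'\in K).$$

Given $G$, the vector $G'$ has covariance $h'^2I$ and mean $G-(1-\varrho)(G-\mathbb EG)$. Suppose that $G\in\Gamma'$ and $|G-\mathbb EG|\le\Lambda\sigma''$. Since $1-\varrho\le h'^2/\sigma''^2$, this mean is within
$$2Ah+\Lambda h'^2/\sigma''\le h'/(2\Lambda)$$
of some $y\in\Gamma$. By Lemma B.1,
$$\mathbb P(G'\in K\mid G)\le2\ell_{h'}(y)+\theta^{100}\le2\ell_{s_0}(y)+\theta^{100}\le48\alpha+\theta^{100}.$$
Thus $P^2\le48\alpha P+2\theta^{100}$, which proves (2).

Now let $\sigma=s_0\lambda^i$ with $0\le i<120$. Write $\lambda\sigma Z$ as an independent sum $\sigma'Z'+\sigma Z''$, where $\sigma'=\sigma\sqrt{\lambda^2-1}$. Condition on $Z'$ and apply (2) with $h=\Lambda\sigma$. This gives
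$$F(\lambda\sigma)\le49\alpha F(\sigma)+\theta^{100}.$$
Hence $F(s_0\lambda^{120})\le49^{120}\theta^{12}+120\theta^{100}\le\theta^{11}$. Finally, $F$ is nonincreasing, because adding an independent Gaussian cannot increase the supremum. $\square$

**Lemma B.5.** *Let $x$ have room for $w$ steps, $1\le t\le w$ and $0<s_0\le\theta^{1/30}\sqrt t$. Then $\mathbb P(\ell_{s_0}(Y_t)\le24\alpha)\le12\theta^{11}$.*

*Proof.* By Lemma B.3, there is $1\le A\lesssim1$ with $\mathbb P(|Y_t-z|>Ar)\le\theta^{90}$. Take $\Gamma$, $F$ and $\lambda$ from Lemma B.4. Put
$$a=\frac{\sqrt t}{2dA\sqrt w}\le\frac1{2d},\qquad\sigma=\frac{ar}\Lambda,\qquad t'=t(1+1/d).$$
Since $\sqrt t\lesssim\sigma$, we have $s_0\lambda^{120}\le\sigma\le r$.

For $y\in\Gamma$, let $y'=(1-a)y+az+\sigma Z$. When $|Z|\le\Lambda$, we have $y'\in K$ and $|y-y'|\le2aAr\le\sqrt t/d$. Then (F5) gives $k_t(x,y)\le e\,k_{t'}(x,y')$. Extend $k_{t'}$ by zero outside $K$, average over $Z$, and change variables:
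$$\mathbb P(Y_t\in\Gamma)\le2e\int_\Gamma\mathbb E\,k_{t'}(x,y')\,dy=\frac{2e}{(1-a)^{d}}\int_Kk_{t'}(x,v)\,\mathbb P\Big(\frac{v-az-\sigma Z}{1-a}\in\Gamma\Big)dv .$$
The right side is at most $4eF(\sigma/(1-a))\le11\theta^{11}$. $\square$

Call $x$ *open* if $\ell_s(x)\ge10\alpha$, where $s=w^{2/5}$.

**Lemma B.6 (One window).** *Let $x$ be open and have room for $w$ steps. With probability at least $1-\theta^9$, all of the following hold:*

1. *$\ell_1(W_t)\ge4\alpha$ for all $t\le w$;*
2. *$\ell_s(W_w)\ge11\alpha$;*
3. *$\ell_1(W_t)\ge4/5$ for all but at most $w/100$ indices $t<w$.*

*Proof.* By Lemmas B.3 and B.5, with probability at least $1-\theta^9$ the conclusions of Lemma B.3 hold, and also
$$\ell_{w^{1/3}}(Y_t)>24\alpha\ \text{ for all integers }w^{3/4}\le t\le w,\qquad\ell_s(Y_w)>24\alpha .$$
We work on this event and use parts 1 and 2 of Lemma B.1.

If $t\le w^{3/4}$, then $|W_t-x|\lesssim w^{3/8}$, so $|W_t-x|\le s/(2\Lambda)$. Hence $\ell_1(W_t)\ge\ell_s(W_t)\ge4\alpha$.

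If $w^{3/4}\le t\le\tau\wedge w$, then $|W_t-Y_t|\lesssim w^{3/10}$, so $|W_t-Y_t|\le w^{1/3}/(2\Lambda)$. Hence $\ell_1(W_t)\ge\ell_{w^{1/3}}(W_t)\ge11\alpha$.

These bounds rule out $\tau\le w$ and prove part 1. The same comparison at time $w$ and scale $s$ proves part 2. Part 3 follows from $\sum_{t<w}p(W_t)\lesssim w^{3/5}$. $\square$

### B.3 Mixing in a rounded body

**Lemma B.7.** *Suppose that $K$ has diameter at most $\Delta$, where $\theta^{-1}\le\Delta\lesssim\theta^{-1}$, and contains a ball of radius $r$ with $\theta^{-1}\lesssim r$. Let $m_1=\lceil d\Delta^2/\delta^2\rceil$, $m_2=\lceil\theta^{-3/2}\rceil$ and $m=m_1+m_2$. From every starting point,*
$$\mathrm{TV}(\mathrm{Law}(W_m),\pi)\le3\delta+\mathbb P(\tau\le m).$$

*Proof.* Use (F5) with $t'=t(1+\Delta/\sqrt{dt})$ and integrate over $y'$. This gives $k_t(x,y)\,\mathrm{vol}(K)\le\exp(\Delta\sqrt{d/t})$. We can therefore couple $Y_{m_1}$ with a uniform point $Y^*$ so that they agree with probability at least $1-\delta$.

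Every point of $K$ has room for $m_1$ steps. By Lemma B.3, $|W_{m_1}-Y_{m_1}|\lesssim\theta^{-0.55}$ except with probability $\theta^{90}+\mathbb P(\tau\le m)$. Contracting $K$ toward the center of its inner ball shows that $Y^*$ is at distance at least $\theta^{-0.8}$ from $\partial K$, except with probability $d\theta^{-0.8}/r\le\delta$.

Outside these exceptional events, both $W_{m_1}$ and $Y^*$ are farther than $\Lambda\sqrt{m_2}$ from $\partial K$. From either point, the next $m_2$ steps agree with an unconstrained Gaussian walk, except with probability $m_2\theta^{100}$. The two unconstrained endpoints have TV distance at most $|W_{m_1}-Y^*|/\sqrt{m_2}\lesssim\theta^{0.2}$. Since the walk started from $Y^*$ remains uniform, the claim follows. $\square$

## C Proofs of the Main Results

The law of AM is affine equivariant, so we assume that $\pi$ has mean zero and $\Sigma=I$. Let $T$ be the first $n$ with $\xi_n>\kappa$, and put $n_0=\lceil\theta^{-7/4}\rceil$. The *windows* are the intervals $[n,n+w)$ with $n=n_0,n_0+w,n_0+2w,\dots$

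### C.1 The adaptive chain avoids corners

**Lemma C.1.** *There is an event $\mathcal G$ of probability at least $1-2\delta$ on which:*

1. *$\xi_n^2\le\Lambda\theta^2n$ for all $n\le N$;*
2. *$a_n\ge3\alpha$ for all $n\le N$ with $n<T$;*
3. *each window $[n,n+w)$ with $n\le N$ and $n+w<T$ has at most $w/100$ indices $j$ with $a_j<3/4$.*

*Proof.* Since $V_{n+1}\succeq V_n$, we have $\xi_{n+1}^2/(n+1)\le|X_{n+1}-M_n|_n^2/n$. Lemma B.1 with $y=M_n\in K$ gives
$$\mathbb E\big[\xi_{n+1}^2/(n+1)\mid\mathcal F_n\big]\le\xi_n^2/n+2d\theta^2/n .$$
Thus $\xi_n^2/n+2d\theta^2\sum_{j=n}^N1/j$ is a nonnegative supermartingale, and $\xi_1=0$. By the maximal inequality, part 1 fails with probability at most $2d(1+\log N)/\Lambda\le\delta$.

Suppose that part 1 holds and $n\le n_0$. Then $\sum_{j\le n}\zeta_j\le4\Lambda\theta^2n_0\le1/2$, so $V_n\preceq2S_1$ and $|X_n-M_n|_1\le\theta\sqrt{2\Lambda}$. Summing $M_j-M_{j-1}=(X_j-M_j)/(j-1)$ gives $|X_n-x_1|_1\lesssim\theta$. By Assumption 2.1, $K$ contains the ball of radius $1/(3\theta)\ge\Lambda s$ around $X_n$ in step coordinates. Hence $a_n\ge\ell_s^{(n)}(X_n)\ge1/2$. In particular, $X_{n_0}$ is open in its step coordinates.

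Now consider a window starting at $n<T$ with $X_n$ open. Contract the ball of Lemma A.2 toward $X_n$ by the factor $\theta\sqrt w$. Since $\xi_n\le\kappa$, this shows that $X_n$ has room for $w$ steps. Moreover, $w^3\lesssim\theta^{1/2}n^2$. By Lemmas B.6 and A.3, the guarded chain satisfies the conclusions of Lemma B.6, measured by $\ell^{(n)}$, except with conditional probability $2\theta^{4.5}$.

Before $T$, the guarded chain is AM, and replacing $\ell^{(n)}$ by $\ell^{(j)}$ costs at most $\alpha$. This gives parts 2 and 3 for the window. If $n+w<T$, it also shows that $X_{n+w}$ is open in the new step coordinates. Induction and a union bound over at most $2\theta^{-3}$ windows finish the proof. $\square$

### C.2 The covariance reaches the scale of the body

**Lemma C.2.** *There is an event $\mathcal G^*$ of probability at least $1-3\delta$ on which $T>N$, $a_n\ge3\alpha$ for all $n\le N$, and $S_n\succeq\Lambda^{-9}I$ for all $\theta^{-3}\le n\le N$.*

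*Proof.* Put $\rho=3\sqrt\Lambda$, $D=\Lambda^4$ and $n_1=\lceil\Lambda^9\theta^{-2}\rceil$. Fix $n=2^kn_1$ with $2n\le N$. Fix also a signed coordinate vector $y=\pm e_i$, which lies in $K$ by (F1).

Let $T_n$ be the first $j\ge n$ with $\xi_j>\kappa$, capped at $2n$. Call $j$ *active* if
$$\xi_j\le\rho,\qquad a_j\ge3/4,\qquad|y-X_j|_j\ge D .$$
Let $J$ be the number of active indices in $[n,T_n)$. We show that $J$ is small.

*A test function.* Write $\psi_j(v)=(D^2+|v|_j^2)^{1/2}$ and
$$g_j=\psi_j(y-M_j)-\psi_j(y-X_j),\qquad g'_j=\psi_j(y-M_j)-\psi_j(y-X_{j+1}).$$
Then $|g_j|\le\xi_j$. Let $\varphi(g)=g+\sqrt{\rho^2+g^2}$. This function is positive, increasing, convex and $2$-Lipschitz, and $\varphi''\ge1/(12\rho)$ on $[-2\rho,2\rho]$.

*Effect of a move.* Lemma B.1 and concavity of the square root give $\mathbb E[g_j'-g_j\mid\mathcal F_j]\ge-d\theta^2/D$.

Suppose that $j$ is active. With probability at least $\mathbb P(\mathcal N(0,1)\ge\frac12)-\frac14\ge\frac1{20}$, the proposal is accepted and its component pointing away from $y$ is at least $\theta/2$ in the norm $|\cdot|_j$. Convexity of $\psi_j$ and $|y-X_j|_j\ge D$ then give $g'_j\le g_j-\theta/3$. Comparing $\varphi$ with its tangent at $g_j$, we obtain for every $j$
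$$\mathbb E[\varphi(g_j')-\varphi(g_j)\mid\mathcal F_j]\ge\frac{c\theta^2}\rho\mathbf 1\{j\text{ active}\}-\frac{2d\theta^2}D.\tag{3}$$

*Effect of an update.* Let $n\le j\le T_n-2$. Choose coordinates in which $|\cdot|_{j+1}$ is Euclidean. By Lemma A.1, $|v|_j=|(I+E)v|$ for a matrix with $\|E\|\le C(1+\xi_{j+1}^2)/j\le1/2$.

Differentiation shows that $v\mapsto|(I+E)v|-|v|$ is $C\|E\|$-Lipschitz. Appending a coordinate equal to $D$ shows the same for $\psi_j-\psi_{j+1}$. Also, $|X_{j+1}-M_j|_{j+1}\le2\xi_{j+1}$ and $|M_{j+1}-M_j|_{j+1}=\xi_{j+1}/j$. Since $\xi_{j+1}\le\kappa$,
$$|g_{j+1}-g'_j|\le C\kappa(1+\xi_{j+1}^2)/j .$$
By Lemma A.1, these terms sum to at most $C\kappa\Lambda$.

*Counting active times.* If $T_n>n$, then $\varphi(g'_{T_n-1})\le\rho+2\kappa+2\theta\max_{j\le N}|Z_j|$. Telescoping therefore gives
$$\mathbb E\sum_{j=n}^{T_n-1}\big(\varphi(g'_j)-\varphi(g_j)\big)\le C\kappa\Lambda .$$
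Since $\{j<T_n\}\in\mathcal F_j$, inequality (3) and Markov's inequality yield
$$\mathbb P(J\ge n/2)\le C\rho\Big(\frac{\kappa\Lambda}{\theta^2n}+\frac dD\Big)\le\frac1\Lambda .$$
There are at most $2d\log_2N\le\delta\Lambda$ pairs $(n,y)$. Let $\mathcal G^*$ be the part of $\mathcal G$ on which $J<n/2$ for all of them. Then $\mathbb P(\mathcal G^*)\ge1-3\delta$.

*Induction.* Work on $\mathcal G^*$. Part 1 of Lemma C.1 gives $T>2n_1$. Suppose that $T>2n$ for some $n=2^kn_1\le N/2$.

By Lemma A.1, at most $2n/9$ indices in $[n,2n)$ have $\xi_j>\rho$. By Lemma C.1, at most $n/100+2w$ have $a_j<3/4$. More than $n/2$ indices remain, so for each $y$ one of them is not active. For that index $j$, we have $|y-M_j|_j\le D+\rho$.

Since $|\cdot|_{2n}\le\sqrt2\,|\cdot|_l$ for $n\le l\le2n$, Lemma A.1 gives
$$|y-M_{2n}|_{2n}\le\sqrt2(D+\rho)+\sqrt2\sum_{n<l\le2n}\frac{\xi_l}{l-1}\le2D .$$
Using both signs of $y$, we get $|e_i|_{2n}\le2D$. Hence $\operatorname{tr}S_{2n}^{-1}\le4dD^2$. For $2n\le j\le4n$, it follows that
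$$S_j\succeq\tfrac12S_{2n}\succeq\Lambda^{-9}I,\qquad\xi_j\le2(d+1)\Lambda^{9/2}\le\kappa .$$
Thus $T>4n$, and the induction continues. Since $2n_1\le\theta^{-3}$, this proves the claims on $T$ and $S_n$. The claim on $a_n$ is part 2 of Lemma C.1. $\square$

### C.3 Proof of Theorem 3.1

Take $\Delta=\Lambda^6/\theta$ and let $m\lesssim\theta^{-2}$ be as in Lemma B.7. Fix $n$ with $\theta^{-7/2}\le n\le N-m$, so that $m^3\lesssim\theta^{1/2}n^2$. Put $\chi_n=1-\mathbb P(\mathcal G^*\mid\mathcal F_n)$.

Suppose that $\xi_n\le\kappa$ and $S_n\succeq\Lambda^{-9}I$. By (F1) and Lemma A.2, Lemma B.7 applies to the frozen chain. On $\mathcal G^*$, AM agrees with the guarded chain, and $\ell_1^{(n)}(X_j)\ge2\alpha$ for $n\le j\le n+m$. By Lemma A.3, the frozen chain therefore satisfies $\mathbb P(\tau\le m)\le\alpha+\chi_n$. A second use of Lemma A.3 gives
$$\mathrm{TV}\big(\mathrm{Law}(X_{n+m}\mid\mathcal F_n),\pi\big)\le3\delta+2\alpha+2\chi_n .$$
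If either condition at time $n$ fails, then $\chi_n=1$ and this bound is trivial. Taking expectations,
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(X_{n+m}\mid\mathcal F_n),\pi\big)\le10\delta.\tag{4}$$
The choice $n=N-m$ proves part 1.

Let $|f|\le1$ and $\bar f=f-\int f\,d\pi$. By (4), $|\mathbb E\bar f(X_i)\bar f(X_j)|\le40\delta$ whenever $j-m\ge\max(i,\theta^{-7/2})$. Up to symmetry, this covers all but a fraction $C\theta^{1/2}$ of the pairs $i,j\le N$. Hence
$$\mathbb E\Big(\frac1N\sum_{n\le N}\bar f(X_n)\Big)^2\le50\delta,\tag{5}$$
which proves part 3.

Finally, the recursion gives
$$S_N=\frac1N\sum_{n\le N}X_nX_n^\top-M_NM_N^\top+\frac1N\Big(S_1+\sum_{n=2}^N\frac{v_nv_n^\top}n\Big).$$
By (F1), the last term has norm at most $Cd^2(\log N)/N$. Apply (5) to the coordinates divided by $d+1$ and to their pairwise products. This gives $\mathbb E\|S_N-I\|\le Cd^3\sqrt\delta$, which is at most $\varepsilon^2$ when $c_0$ is small. Markov's inequality proves part 2. $\square$

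### C.4 Proofs of the corollaries

*Proof of Corollary 3.2.* Define $\Lambda$ with $L=R$. In step coordinates, $K$ has diameter at most $\Delta=2R/\theta$ and contains the ball of radius $1/\theta$ around the starting point. Hence the starting point is open, and every point of $K$ has room for $w$ steps.

Let $m\le\theta^{-3}$ be as in Lemma B.7. Iterating Lemma B.6 gives $\mathbb P(\tau\le m)\le\theta^6$. The TV distance at time $m$ is therefore at most $4\delta\le\varepsilon$. It cannot increase afterwards, because the walk is Markov and preserves $\pi$. $\square$

*Proof of Corollary 3.3.* Let $x^*$ minimize $U$, and put $U^*=U(x^*)\in[0,L]$. Convexity gives
$$U\big((x+x^*)/2\big)-U^*\le(U(x)-U^*)/2 .$$
A change of variables then shows that $\mathbb E\,e^{(U-U^*)/2}\le2^d$ under the target. Hence $\mathbb E\,U^2\le C(d+L)^2$.

The $x$-marginal of the uniform law on $K_U$ has density proportional to $(1-U/k)_+^k$, and
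$$e^{-U}(1-U^2/k)\le(1-U/k)_+^k\le e^{-U}.$$
Its TV distance from the target is thus at most $\mathbb E\,U^2/k$. Choose $k=O((d+L)^2/\varepsilon)$ with $k\ge2L$ so that this is at most $\varepsilon/2$.

The body $K_U$ contains $(x_1+S_1^{1/2}\mathbb B)\times\frac12\mathbb B$, and hence the initial ellipsoid. If $U(x)\le k$, then $U(x_1+(L/k)(x-x_1))\le2L$, so $|x-x_1|_1\le ke^L$. Assumption 2.1 therefore holds with $\log(ke^L+2)$ in place of $L$. Apply Theorem 3.1 in dimension $d+k$ with accuracy $\varepsilon/2$. $\square$
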